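# THE DIMENSION OF THE SET OF JOINT SOLUTIONS IN MULTIOBJECTIVE SYMMETRIC DUALITY WITH INVEXITY

Claude

*Autonomous unpublished manuscript*

Wolfe and Mond-Weir type multiobjective symmetric dual problems without nonnegativity constraints are studied with the weight vector left variable in both problems. For smooth kernels satisfying the invexity or pseudo-invexity conditions of Gulati, Husain and Ahmed, we find the largest dimension that the set of joint solutions with definite Hessians can have in a generic $k$-parameter family. The answer is exact for every $k$ and all numbers of variables and objectives. We also show that the hypotheses of their fixed weight strong duality theorems fail for a generic kernel.

## 1. INTRODUCTION

Pairs of programs in which each is the dual of the other go back to Dorn [4] and to Dantzig, Eisenberg and Cottle [3]. Weir and Mond [17] built multiobjective pairs from a kernel $K(x,y)\in R^p$, $x\in R^n$, $y\in R^m$, and a weight vector $\lambda>0$. Nondifferentiable and second order versions followed, for example in [18] and [14]. Gulati, Husain and Ahmed [8] removed the nonnegativity constraints from the problems of [17]. In their place they assumed the invexity of Hanson [11], with a side condition modelled on Smart and Mond [16].

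The strong duality theorems of [8] carry two restrictions. They require the gradients $\nabla_yK^i$ to be linearly independent. Also, although $\lambda$ is a variable of both problems, their conclusion concerns only the dual with $\lambda$ frozen. This raises the question of how many points can solve both unrestricted problems.

The closest published work known to us is as follows. Minimax, maximin and equilibrium points of games with vector payoffs need not agree; see Corley [1] and Hamel and Löhne [10]. Dubey [5] proved generic inefficiency results for Nash equilibria by transversality. Hamada, Hayano, Ichiki, Kabata and Teramoto [9] showed that a generic strongly convex problem with $p$ objectives and $N\ge p$ variables has no Pareto point of corank two or more when $N>2p-4$. They also gave a persistent corank two example outside this range. That count supplies one term in our formula. Inconsistencies in some second order symmetric duality theorems were pointed out by Husain and Ahmad [13].

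In this paper, we answer the question for generic smooth kernels and families of kernels. Let $n,m\ge1$, $p\ge2$ and $N=n+m$. Put $d=N$ if $N<p$, and otherwise

$$(1)\qquad d=\max\Big\{\,2p-4-N,\ \ \max_{\substack{r+s=p-1\\ 0\le r\le n,\ 0\le s\le m}}\big[\,p-1-(n-r)s-(m-s)r\,\big]\Big\},$$

where $r,s$ are integers. Under the pseudo-invexity conditions of [8], the joint solutions with definite Hessians in a generic $k$-parameter family form a set of dimension at most $k+d$ (Theorem 2). Whenever $k+d\ge0$, this dimension is attained by properly efficient solutions throughout an open set of invex families (Theorem 4). Thus, when $d<0$, exactly $-d$ parameters are needed to obtain one such solution in a way that survives perturbation. For two objectives this number is $\min(n,m)-1$. In general, no parameter is needed if and only if

$$(2)\qquad \min(n,m)=1\quad\text{or}\quad n+m\le\max(p+1,\,2p-4).$$

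Finally, we show that the hypotheses of the strong duality theorems of [8] force an unbounded set of minimisers, so that they fail generically in every dimension (Theorem 5). An example shows that the weight cannot be freed even when they hold.

## 2. PREREQUISITES

All kernels are $C^\infty$. We write $z=(x,y)$, denote the $p\times N$ Jacobian by $DK$, and denote its transposed blocks by $\nabla_xK$ and $\nabla_yK$. A $p\times N$ matrix is split as $G=(G_x,G_y)$, and a vector of $R^N$ as $w=(w_x,w_y)$. Vector inequalities are componentwise, $e$ is a vector of ones, $x^+$ is the positive part of $x$, and $\Lambda=\{\lambda>0:\lambda^Te=1\}$.

DEFINITION 1: Consider minimising $f$ over a feasible set, and put $\Delta=f(x)-f(x_0)$. A feasible $x_0$ is *weak efficient* if no feasible $x$ gives $\Delta<0$. It is *properly efficient* if, for some $M>0$ and all feasible $x$,

$$(3)\qquad \max_i(-\Delta^i)\le M\max_i\Delta^i .$$

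This restates the definition of Geoffrion [6]. Inequality (3) survives any increase of $\Delta$. It also shows that a properly efficient point is weak efficient for $f+(pM)^{-1}(e^Tf)e$. Indeed, (3) gives $\max_i\Delta^i+(pM)^{-1}e^T\Delta\ge0$.

DEFINITION 2: A *$k$-parameter family* is a smooth map $K(\omega)=K_\theta(z)$, where $\omega=(z,\theta)\in R^{N+k}$ and $k\ge0$. The *ball* of radius $\delta$ about $K$ consists of the families $K+g$ such that each $g^i$, with its gradient and Hessian in $\omega$, has supremum norm less than $\delta$. A property is *generic* if, for all sufficiently large $q$ and every family $K$, it holds for $K+\exp(-|\omega|^2)\pi$ for Lebesgue almost every polynomial map $\pi$ of degree at most $q$.

This is a form of the prevalence of Hunt, Sauer and Yorke [12]. Finitely many generic properties hold together generically, and every ball contains families that have them. Derivatives of a family are taken in $z$ unless otherwise stated. Dimension means Hausdorff dimension, and a negative bound on the dimension means that the set is empty.

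We need the following standard form of multijet transversality.

LEMMA 1. *Let $W$ be a semialgebraic set of codimension at least $c$ in $(R^{N+k}\times R^p\times R^{p\times N})^\ell$. For a generic family, the $\ell$-tuples of distinct points with $(\omega_j,K(\omega_j),DK(\omega_j))_{j\le\ell}\in W$ form a set of dimension at most $\ell(N+k)-c$.*

PROOF: Polynomials of degree at most $2\ell-1$ take arbitrary values and gradients at $\ell$ distinct points. So do their products with $\exp(-|\omega|^2)$. Hence, for $q\ge 2\ell-1$, the map from $(\omega_1,\dots,\omega_\ell,\pi)$ to the data of the perturbed family is a submersion. Split $W$ into finitely many manifolds and apply the parametric transversality theorem [7, Chapter II] to each. □

The number $d$ comes from the set of $p\times N$ matrices

$$\mathcal W=\{G:\operatorname{rank}G\le p-2\}\ \cup\ \{G:\operatorname{rank}G_x+\operatorname{rank}G_y\le p-1\}.$$

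LEMMA 2. *The codimension of $\mathcal W$ is $N-d$. Moreover, $d\ge0$ if and only if (2) holds.*

PROOF: Both statements are clear if $N<p$, so let $N\ge p$. The $p\times j$ matrices of rank $t$ form a manifold of codimension $(p-t)(j-t)$. Hence the first part of $\mathcal W$ has codimension $2(N-p+2)=N-(2p-4-N)$.

The second part is the union, over the pairs $(r,s)$ in (1), of the sets where $\operatorname{rank}G_x\le r$ and $\operatorname{rank}G_y\le s$. With $a=n-r$ and $b=m-s$, such a set has codimension

$$a(s+1)+b(r+1)=N-(p-1-as-br).$$

This proves the first statement.

Suppose (2) holds. If $n=1$, the pair $(0,p-1)$ contributes $0$ to (1), and the case $m=1$ is similar. If $N=p+1$, the choice $a=b=1$ contributes $0$. In the remaining cases $N\le2p-4$, since $N=p$ and $n,m\ge2$ give $p\ge4$. Thus $d\ge0$.

Suppose (2) fails. Then $2p-4-N<0$, $n,m\ge2$ and $a+b=N-p+1\ge\max(3,p-2)$. We must show that $as+br>p-1=r+s$. If $b=0$, then $s=m\ge2$ and $as\ge2a\ge p+1$. The case $a=0$ is similar. Otherwise we may assume that $a\ge2$ and $b\ge1$. Then $(a-1)s+(b-1)r>0$, because $s=0$ forces $b=m\ge2$ and $r\ge1$. □

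## 3. WOLFE AND MOND-WEIR TYPE JOINT SOLUTIONS

The problems of [8] are listed below, with $L=\lambda^TK$. In each of them $\lambda\in\Lambda$ is a variable. The normalisation $\lambda^Te=1$ is immaterial for the Mond-Weir pair.

PRIMAL PROBLEMS.

(WP): Minimise $K(x,y)-[y^T\nabla_yL(x,y)]e$ subject to $\nabla_yL(x,y)\le0$.

(MP): Minimise $K(x,y)$ subject to $\nabla_yL(x,y)\le0$, $\ y^T\nabla_yL(x,y)\ge0$.

DUAL PROBLEMS.

(WD): Maximise $K(u,v)-[u^T\nabla_xL(u,v)]e$ subject to $\nabla_xL(u,v)\ge0$.

(MD): Maximise $K(u,v)$ subject to $\nabla_xL(u,v)\ge0$, $\ u^T\nabla_xL(u,v)\le0$.

Exchanging $x$ with $y$ and $K$ with $-K$ exchanges primal and dual. We call this operation *reflection*. The hypotheses of the weak duality theorems of [8] are the following.

**(I)** There are functions $\eta,\xi$ such that, for all $i,x,y,u,v$,

$$K^i(x,v)-K^i(u,v)\ge\eta(x,u)^T\nabla_xK^i(u,v),\qquad K^i(x,v)-K^i(x,y)\le\xi(v,y)^T\nabla_yK^i(x,y).$$

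In addition, $\eta(x,u)+u\ge0$ and $\xi(v,y)+y\ge0$ whenever $(x,y,\lambda)$ and $(u,v,\lambda)$ are feasible for (WP) and (WD).

**(PI)** For each $\lambda$ there are functions $\eta,\xi$ such that

$$\eta(x,u)^T\nabla_xL(u,v)\ge0\Rightarrow L(x,v)\ge L(u,v),\qquad \xi(v,y)^T\nabla_yL(x,y)\le0\Rightarrow L(x,v)\le L(x,y).$$

In addition, the same two side conditions hold whenever $(x,y,\lambda)$ and $(u,v,\lambda)$ are feasible for (MP) and (MD).

Clearly (I) implies (PI). Under (I), the $\lambda$-weighted objective of (WP) is at least that of (WD) at feasible points with the same $\lambda$ [8, Theorem 1]. Under (PI), feasible points $(x,y,\lambda)$ of (MP) and $(u,v,\lambda)$ of (MD) satisfy

$$(4)\qquad L(u,v)\le L(x,v)\le L(x,y);$$

see [8, (30), (31)].

DEFINITION 3: A point $(z,\lambda)$ is a *joint solution* if it is weak efficient for both (WP) and (WD), or for both (MP) and (MD). It is *regular* if each of $\nabla_{xx}L(z)$ and $\nabla_{yy}L(z)$ is positive or negative definite.

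Regularity is thus the pair of Hessian hypotheses (A2), (B2) of [8]. The first part of the next lemma repeats the multiplier computation of [8].

LEMMA 3. *Let $(z,\lambda)$ be weak efficient for (WP) or (MP), with $\nabla_{yy}L(z)$ definite. Then there are $\alpha\ge0$ in $R^p$ and $\tau\ge0$, not both zero, such that at $z$*

$$(5)\qquad \nabla_x(\alpha^TK)=0,\qquad \nabla_y(\alpha^TK)=\tau\nabla_yL,\qquad \tau y^T\nabla_yL=0 .$$

*For (WP) we have $\tau=\alpha^Te>0$. So in both cases $(z,\lambda)$ is feasible for (MP) and its objective value is $K(z)$. If $(z,\lambda)$ is properly efficient, we can take $\alpha\in\Lambda$.*

PROOF: The Fritz John conditions [2] give multipliers $\alpha,\beta,\tau\ge0$ and $\nu\in R$, not all zero. Here $\tau=\alpha^Te$ for (WP), and $\nu=0$ for (MP), where we omit the normalisation. With $w=\beta-\tau y$ they satisfy $\beta^T\nabla_yL=0$ and

$$(6)\qquad \nabla_x(\alpha^TK)+\nabla_{yx}L\,w=0,\qquad \nabla_yK(\alpha-\tau\lambda)+\nabla_{yy}L\,w=0,\qquad (\nabla_yK)^Tw=\nu e .$$

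In both cases $\nu e^T(\alpha-\tau\lambda)=0$. Multiplying the second equation by $w^T$ therefore gives $w^T\nabla_{yy}L\,w=0$. Hence $w=0$ and $\nu=0$, and (5) follows with $(\alpha,\tau)\ne0$.

If the point is properly efficient, apply this argument to the modified objective that follows Definition 1. The resulting multiplier of the original objective satisfies $\alpha=0$ or $\alpha>0$. If $\alpha=0$, then the problem is (MP) and $\nabla_yL=0$. The point is then properly efficient on the smaller feasible set defined by $\nabla_yL=0$. The Fritz John conditions for that set are (6) with $\tau=\nu=0$ and $\beta$ free in sign. They force $\beta=w=0$, so that $\alpha>0$. Finally, rescale $(\alpha,\tau)$. □

LEMMA 4. *Assume (PI). Let $(z_0,\lambda)$ be feasible for (MP) and (MD), with $\nabla_{xx}L$ and $\nabla_{yy}L$ definite at $z_0$. Then $\nabla L(z_0)=0$, $\nabla_{xx}L(z_0)$ is positive definite and $\nabla_{yy}L(z_0)$ is negative definite. In particular, these conclusions hold at every regular joint solution.*

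PROOF: Put $\sigma=\nabla_xL(z_0)$ and $A=\nabla_{xx}L(z_0)$. We claim that every $v$ near $y_0$ belongs to a feasible point $(u,v,\lambda)$ of (MD). If $\sigma=0$, solve $\nabla_xL(u,v)=0$ for $u$ by the implicit function theorem. If $\sigma\ne0$, solve

$$\nabla_xL(u,v)=t\sigma,\qquad \sigma^Tu=\sigma^Tx_0$$

for $(u,t)$ near $(x_0,1)$. The Jacobian is nonsingular because $\sigma^TA^{-1}\sigma\ne0$, and the solution is feasible because $\sigma\ge0$ and $\sigma^Tx_0\le0$.

By (4), $L(x_0,v)\le L(x_0,y_0)$ for all $v$ near $y_0$. This gives the assertions about $y$, and reflection gives those about $x$. The last sentence follows from Lemma 3 and its reflection. □

THEOREM 1. (Rigidity.) *Assume (PI), and let $(z_0,\lambda_0)$ be a regular joint solution. Then either $DK(z_0)\in\mathcal W$, or there is an embedded arc through $z_0$ on which $K$ is constant and $\operatorname{rank}DK<p$.*

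PROOF: Following Shapley's description of equilibria in games with vector payoffs [15], give the two variables separate weights:

$$(7)\qquad \nabla_x(\mu^TK)(z)=0,\qquad -\nabla_y(\lambda^TK)(z)=0,\qquad \lambda,\mu\in\Lambda .$$

By Lemma 4, $(z_0,\lambda_0,\lambda_0)$ solves (7). The Jacobian $J$ of (7) in $z$ has there the positive definite symmetric part $\operatorname{diag}(\nabla_{xx}L,-\nabla_{yy}L)$. So (7) has a smooth solution $z(\lambda,\mu)$ on a neighbourhood $U$ of $(\lambda_0,\lambda_0)$ in $\Lambda\times\Lambda$, along which the symmetric part of $J$ stays positive definite.

Put $F(\lambda,\mu)=K(z(\lambda,\mu))$. The point $(z,\lambda)$ is feasible for both primal problems, and $(z,\mu)$ for both dual problems, always with objective value $F$. Since $(z_0,\lambda_0)$ is a joint solution,

$$(8)\qquad F-K(z_0)\ \text{ is nowhere a nonzero multiple of } e .$$

Let $V=\operatorname{Im}\nabla_xK\times\operatorname{Im}\nabla_yK$, evaluated at $z(\lambda,\mu)$. The variations of $\lambda$ and $\mu$ range over $e^\perp$. Since $(\nabla_xK)\mu=0$ and $(\nabla_yK)\lambda=0$, these two matrices map $e^\perp$ onto their full images. Differentiating (7) thus gives $\operatorname{Im}Dz=J^{-1}V$.

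Let $a\in R^p$ be orthogonal to $\operatorname{Im}DF$. Then $g=(DK)^Ta$ belongs to $V$ and is orthogonal to $J^{-1}V$. Hence $g^TJ^{-1}g=0$, which forces $g=0$. Therefore

$$(9)\qquad \operatorname{Im}DF=\operatorname{Im}DK\quad\text{throughout } U .$$

Suppose that $DK(z_0)\notin\mathcal W$. At $(\lambda_0,\lambda_0)$ we then have $\operatorname{Im}DF=\lambda_0^\perp$ and $\operatorname{rank}Dz=\dim V\ge p$. The space $\lambda_0^\perp$ is complementary to the line spanned by $e$. So, near this point, the condition that $F-K(z_0)$ be a multiple of $e$ defines a manifold $\mathcal M$, whose tangent space there is $\ker DF$. By (8), $F=K(z_0)$ on $\mathcal M$.

Since $\operatorname{rank}Dz>\operatorname{rank}DF$, some vector of $\ker DF$ is not in $\ker Dz$. A short curve in $\mathcal M$ with this tangent is mapped by $z$ to an embedded arc on which $K$ is constant. If $DK$ had rank $p$ at a point of the arc, then by (9) the image of $F$ would contain a neighbourhood of $K(z_0)$. This contradicts (8). □

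REMARK 1. Self dual problems realise the second alternative. Take the skew symmetric kernel $K^i=|x-a_i|^2-|y-a_i|^2$, with affinely independent $a_i\ge0$. It satisfies (I) with $\eta=x^+-u$ and $\xi=v^+-y$. For every $\lambda$, the point $x=y=\sum\lambda^ia_i$ is feasible for all four problems with value $0$. By weak duality all these points are joint solutions, although $DK\notin\mathcal W$ at each of them.

THEOREM 2. (Generic Bound.) *For a generic $k$-parameter family, let $\mathcal J$ be the set of $(z,\theta)$ such that $K_\theta$ satisfies (PI) and has a regular joint solution $(z,\lambda)$ for some $\lambda$. Then $\dim\mathcal J\le k+d$. In particular, $\mathcal J$ is empty if $k<-d$.*

PROOF: We may assume that $N\ge p$. By Lemmas 1 and 2, the set where $DK\in\mathcal W$ generically has dimension at most $k+d$. It remains to exclude the arcs of Theorem 1.

Put $\ell=p+k+1$. An arc supplies $\ell$ distinct points with the same $\theta$, the same value of $K$, and $\operatorname{rank}DK<p$. These conditions have codimension

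$$(\ell-1)(k+p)+\ell(N-p+1)=\ell(N+k)+1 .$$

By Lemma 1, a generic family has no such points. □

The bound also applies when primal and dual are allowed to reach a common value at different points. Call $K$ *strongly convex-concave* if every $\nabla_{xx}K^i$ is positive definite and every $\nabla_{yy}K^i$ is negative definite at all points.

THEOREM 3. (Common Values.) *The following holds for a generic kernel $K$, for either pair of problems, provided that $K$ is strongly convex-concave and satisfies (PI). Apart from a set of dimension at most $d$, every properly efficient value of the primal is strictly smaller, in every component, than some feasible value of the dual. If (2) fails, there are no exceptions.*

PROOF: By Lemma 3, a properly efficient value has the form $K(z)$, where $(z,\alpha)$ is feasible for (MP) and (MD) for some $\alpha\in\Lambda$. By Lemma 4, $\nabla(\alpha^TK)(z)=0$. So $(z,\alpha)$ is feasible for all four problems with value $K(z)$. If no dual value strictly exceeds $K(z)$, then $(z,\alpha)$ is a regular joint solution. The exceptional values thus lie in $K(\mathcal J)$. Now apply Theorem 2 and Lemma 2. □

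REMARK 2. The absence of nonnegativity constraints is essential here. Restore $x\ge0$ and $v\ge0$, and let $K$ be strongly convex-concave with $\nabla_xK^i(0)>0$ and $\nabla_yK^i(0)<0$ for all $i$. Then the origin is feasible for both problems with every weight. By weak duality it is a joint solution, whatever $n,m,p$ may be.

## 4. ATTAINMENT OF THE BOUND

Two lemmas prepare the construction. The first secures (I) and disposes of the inequality constraints. Call $z$ *stationary* for $K$ if $\nabla_y(\lambda^TK)(z)=0$ for some $\lambda\in\Lambda$.

LEMMA 5. *Let $\psi(\cdot)=\varphi(|\cdot|^2)$, with $\varphi$ smooth, convex and nondecreasing, and let*

$$(10)\qquad K=\big(\tfrac12|x|^2+\psi(x)-\tfrac12|y|^2-\psi(y)\big)e+h(z),\qquad |\nabla h^i|\le R,\quad\|\nabla^2h^i\|\le\tfrac12 .$$

*Then $\widehat K(x,y)=K(x-5Re,\,y-5Re)$ is strongly convex-concave and satisfies (I). Every feasible objective value of (WP) or (MP) for $\widehat K$ is at least $K(z)$ for some $z$ stationary for $K$.*

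PROOF: Strong convex-concavity is clear. We have $\partial K^i/\partial x_j\le0$ when $x_j\le-5R$, and $\partial K^i/\partial y_j\ge0$ when $y_j\le-5R$. Hence $\widehat K(x^+,v)\le\widehat K(x,v)\le\widehat K(x,v^+)$. Convexity and concavity now give (I) with $\eta=x^+-u$ and $\xi=v^+-y$.

Let $(x+5Re,\,y+5Re,\lambda)$ be feasible for (WP), and put $\sigma=-\nabla_y(\lambda^TK)(x,y)\ge0$. Let $\bar y$ maximise $\lambda^TK(x,\cdot)$, so that $(x,\bar y)$ is stationary. Stationarity gives $|\bar y|\le R$, and concavity with modulus $1/2$ gives $|\bar y-y|\le2|\sigma|$. Also $|\nabla_yK^i(x,y)+\sigma|\le2R$. Therefore

$$K^i(x,\bar y)\le K^i(x,y)+\sigma^T(y-\bar y)+4R|\sigma|\le K^i(x,y)+\sigma^T(y+5Re).$$

The right side is the $i$th objective of (WP). A feasible point of (MP) is feasible for (WP), and its Mond-Weir objective is at least its Wolfe objective. □

REMARK 3. Lemma 5 gives balls of kernels satisfying (I) for all $n,m,p$. For these kernels every $\lambda^T\widehat K$ has a saddle point. By weak duality and [6], it is properly efficient for both problems with $\lambda$ frozen. On these balls, the failure described in Theorem 2 is therefore caused solely by freeing the weight.

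LEMMA 6. *Let $\Sigma$ be a manifold of $p\times N$ matrices of codimension at most $N+k$, and let $G\in\Sigma$. For a dense set of homogeneous quadratic maps $P:R^{N+k}\to R^p$, the map $\omega\mapsto G+DP(\omega)$ is transverse to $\Sigma$ at $0$.*

PROOF: Let $C$ be the normal space of $\Sigma$ at $G$. For $A\in C$, let $A_i\in R^{N+k}$ be the $i$th row of $A$ followed by $k$ zeros. Transversality means that the map

$$T_P:C\to R^{N+k},\qquad T_PA=\sum_i(\nabla^2_\omega P^i)A_i,$$

is injective. Choose $P$ so that $T_P$ has the largest possible rank, and suppose that $T_PA=0$ with $A\ne0$. Since $\dim C\le N+k$, there is a vector $b\notin\operatorname{Im}T_P$. A symmetric matrix can send a given nonzero vector to any vector, so $T_{P'}A=b$ for some $P'$. Then $T_{P+tP'}$ has larger rank for small $t\ne0$, a contradiction. Thus some maximal minor of $T_P$ is a nonzero polynomial in $P$, and density follows. □

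THEOREM 4. (Sharpness.) *Let $k+d\ge0$. There is a ball of $k$-parameter families in which every family has the following properties.*

*(i) Each $K_\theta$ is strongly convex-concave and satisfies (I).*

*(ii) There is a manifold of dimension $k+d$ of points $(z,\theta)$ such that, for some $\lambda$, the point $(z,\lambda)$ is properly efficient for all of (WP), (WD), (MP) and (MD) with kernel $K_\theta$. The common objective value is $K_\theta(z)$.*

*(iii) If $k=0$, these common values form a set of dimension $d$.*

PROOF: We construct a ball of families of the form (10), and translate it at the end.

*Step 1: the linear part.* We choose $G\in\mathcal W$ such that the nonzero columns of $G_x$ are orthonormal, and likewise those of $G_y$. We also choose a manifold $\Sigma$ through $G$ of codimension $N-d$.

Case A: $N<p$, or a pair $(r,s)$ attains the maximum in (1). If $N<p$, put $(r,s)=(n,m)$. Let the images of $G_x$ and $G_y$ be independent subspaces of $e^\perp$, of dimensions $r$ and $s$. Let $\Sigma$ consist of the matrices whose blocks have ranks $r$ and $s$.

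Case B: otherwise, so that $d=2p-4-N$. Put $f=(1,-1,0,\dots,0)^T$. Let $G_x$ and $G_y$ have ranks $\min(n,p-2)$ and $\min(m,p-2)$, with images that together span $\{e,f\}^\perp$. Let $\Sigma$ consist of the matrices of rank $p-2$.

In both cases, the ranks of a matrix and of its two blocks are constant on $\Sigma$ near $G$. Let $\Pi_x,\Pi_y$ be the orthogonal projections onto $\ker G_x,\ker G_y$. For $w\in\ker G$ we have $|G_xw_x|=|G_yw_y|$, and so

$$(11)\qquad |w_x|^2-|w_y|^2=|\Pi_xw_x|^2-|\Pi_yw_y|^2 .$$

*Step 2: the quadratic part.* Fix a smooth function $\chi(\omega)$ of compact support, equal to $1$ on the unit ball, and put

$$K_0=\tfrac12(|x|^2-|y|^2)e+Gz+\chi Q .$$

In Case A take $Q=0$ and $\alpha=e$. In Case B take $Q=\frac12\varepsilon|z|^2f$ and $\alpha=e+\frac12f$. Thus $\alpha>0$ and $\alpha^TG=0$. We have $\|\nabla^2(\chi Q^i)\|<\kappa$, where $\kappa$ is a fixed positive multiple of $\varepsilon$. Fix $\varepsilon>0$ so small that $\kappa<1/5$ and $9p\kappa^2<\varepsilon$.

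With $H=\nabla^2(\alpha^TK_0)(0)$, we claim that

$$(12)\qquad w^THw>0\quad\text{whenever } 0\ne w\in\ker G \text{ and } |\Pi_yw_y|\le3\kappa|w| .$$

In Case A, $\Pi_yw_y=w_y$ on $\ker G$, so the form is at least $p(1-18\kappa^2)|w|^2$. In Case B it is at least $(\varepsilon-9p\kappa^2)|w|^2$, by (11). The reflected statement holds in the same way, with $e-\frac12f$ as the weight in Case B.

These strict inequalities survive a small change of the quadratic map $Q$. By Lemma 6 we may therefore also assume that $DK_0$ is transverse to $\Sigma$ at $\omega=0$.

Normalise $\alpha$ to lie in $\Lambda$, and write $\|\cdot\|_\infty$ for the maximum norm. By (12) and compactness of the unit sphere, there are $\gamma,M>0$ with

$$(13)\qquad w^THw+M\|Gw\|_\infty^2\ge8\gamma|w|^2\quad\text{whenever } |\Pi_yw_y|\le3\kappa|w| .$$

Put $a=\frac12\min_i\alpha^i$ and $\gamma_1=a\gamma/(4+4\gamma)$. Fix $0<\rho<1/3$ with $3\rho M(\|G\|+1)\le a\gamma/2$.

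*Step 3: a local estimate.* Let $\widetilde K=K_0+g$ lie in the ball of radius $\delta$ about $K_0$, and put $h=Gz+\chi Q+g$. For small $\delta$ we have $\|\nabla^2h^i\|\le\kappa$ and $|\nabla h^i|\le R$, with $R$ fixed. Below, $o(1)$ refers to $\delta\to0$ and is uniform in all choices. The radius $\delta$ is fixed last.

By transversality and the implicit function theorem, there is a manifold $\mathcal Z$ of dimension $k+d$, within $o(1)$ of the origin, on which $D\widetilde K\in\Sigma$. Fix $(z_0,\theta)\in\mathcal Z$, suppress $\theta$, and put $G'=D\widetilde K(z_0)=G+o(1)$. Because the ranks are constant, the projection onto $\ker G'_y$ is $\Pi'_y=\Pi_y+o(1)$. For the same reason there is $\alpha'=\alpha+o(1)$ in $\Lambda$ with $\alpha'^TG'=0$.

Let $|x|,|y|\le2\rho$, put $w=z-z_0$, and suppose that $|\Pi_yw_y|\le3\kappa|w|$. For small $\delta$, we have $|w|\le3\rho$, and $\chi=1$ near the segment from $z_0$ to $z$. Write $\widetilde\Delta=\widetilde K(z)-\widetilde K(z_0)$ and $b=\|G'w\|_\infty$. Taylor's theorem and (13) give

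$$(14)\qquad \|\widetilde\Delta-G'w\|_\infty\le|w|^2,\qquad \max_i\widetilde\Delta^i\ge\alpha'^T\widetilde\Delta\ge2\gamma|w|^2-Mb^2 .$$

Since $\alpha'^TG'w=0$ and $\alpha'\ge ae$, some component of $G'w$ is at least $ab$. Hence $\max_i\widetilde\Delta^i\ge ab-|w|^2$. Add $\gamma$ times this inequality to the second estimate in (14), and use $Mb\le a\gamma/2$. The result is

$$(15)\qquad \max_i\widetilde\Delta^i\ge2\gamma_1(b+|w|^2).$$

*Step 4: a global estimate.* Fix a smooth convex function $\varphi_0$ which vanishes on $(-\infty,\rho^2]$ and is positive elsewhere. For a constant $\Theta>0$, put

$$\psi(\cdot)=\Theta\varphi_0(|\cdot|^2),\qquad K=\widetilde K+(\psi(x)-\psi(y))e .$$

Then $K$ has the form (10) and agrees with $\widetilde K$ near $z_0$.

Let $z$ be stationary for $K$ with weight $\lambda$, and put $\Delta=K(z)-K(z_0)$. Write $\nabla\psi(y)=\tau y$ with $\tau\ge0$, taking $\tau=0$ for $|y|\le\rho$. Stationarity reads

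$$(16)\qquad (1+\tau)y=\nabla_y(\lambda^Th)(z).$$

Thus $|\nabla\psi(y)|\le R$, and convexity gives $\psi(y)\le R(|y|-\rho)^+$. The gradient bound also forces $(|y|-\rho)^+\to0$ uniformly as $\Theta\to\infty$. We may therefore fix $\Theta$, independently of $g$, so that every stationary point satisfies

$$|y|\le2\rho,\qquad \psi(y)\le\gamma_1\rho^2/4 .$$

Each $\Delta^i$ is then at least $\psi(x)+\frac12|x|^2-R|x|$ minus a constant independent of $\Theta$. After enlarging $\Theta$, we have $\Delta>0$ whenever $|x|\ge2\rho$.

Now let $|x|\le2\rho$. Since $\nabla_y(\lambda^Th)(z_0)=G_y'^T\lambda+y_0$, equation (16) gives

$$|(1+\tau)w_y+\tau y_0-G_y'^T\lambda|\le\kappa|w| .$$

Applying $\Pi'_y$, which annihilates $G_y'^T\lambda$, we obtain

$$|\Pi'_yw_y|\le\kappa|w|+\frac{\tau}{1+\tau}|y_0| .$$

If $|y|\le\rho$, then $\tau=\psi(y)=0$. Otherwise $|w|\ge\rho/2$, while $y_0=o(1)$. In either case, for small $\delta$,

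$$|\Pi_yw_y|\le3\kappa|w|,\qquad \psi(y)\le\gamma_1|w|^2 .$$

So (14) and (15) apply. Since $\psi(x)\ge0$, they give

$$\max_i\Delta^i\ge\gamma_1(b+|w|^2),\qquad \max_i(-\Delta^i)\le(1+\gamma_1)(b+|w|^2).$$

Hence (3) holds at every stationary point with the constant $(1+\gamma_1)/\gamma_1$, and $\Delta\ne0$ unless $z=z_0$.

*Step 5: conclusion.* The reflected family has the same form. Taking $\rho$ small, $\Theta$ large and $\delta$ small enough for both, we obtain the reflected estimates as well.

Pass to the translated families $\widehat K$, which form a ball. Lemma 5 gives (i). Since $\alpha'^TG'=0$, the translate of $z_0$ with weight $\alpha'$ is feasible for all four problems with value $K(z_0)$. By Lemma 5 and Step 4, inequality (3) holds for every feasible value of (WP) and (MP). So the point is properly efficient for both primal problems and, by reflection, for both dual problems. This proves (ii).

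Let $k=0$. Every point of $\mathcal Z$ is stationary, so $K$ is injective on $\mathcal Z$ by Step 4. By the constant rank theorem, a smooth injective map is an immersion on some nonempty open set. This proves (iii). □

## 5. DUALITY WITH A FIXED WEIGHT

Theorems 2 and 5 of [8] concern (WP) under (I) and (MP) under (PI) respectively. They assume that

- (A1): $(x_0,y_0,\lambda_0)$ is weak efficient for the primal,
- (A2): $\nabla_{yy}(\lambda_0^TK)(x_0,y_0)$ is definite, and
- (A3): the vectors $\nabla_yK^i(x_0,y_0)$, $1\le i\le p$, are linearly independent.

They conclude that $(x_0,y_0)$ is properly efficient for the dual with $\lambda$ frozen at $\lambda_0$. The next result explains why (A3) was not used above.

THEOREM 5. (Degeneracy.) *Assume (PI) and (A1)–(A3), for (WP) or (MP). Then the set of minimisers of $\lambda_0^TK(\cdot,y_0)$ is unbounded. Consequently, for all $n,m,p$, a generic kernel satisfies these hypotheses at no point.*

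PROOF: Put $L=\lambda_0^TK$. By (5) and (A3), $\alpha=\tau\lambda_0$ with $\tau>0$. Thus $\nabla_xL(z_0)=0$, and $x_0$ minimises $L(\cdot,y_0)$ by (PI). By Lemma 3, $(z_0,\lambda_0)$ is feasible for (MP).

Suppose that all minimisers lie in a bounded open ball $B$. The minimum of $L(\cdot,y_0)$ on the boundary of $B$ then exceeds $L(z_0)$. So, for every $v$ near $y_0$, the function $L(\cdot,v)$ attains its minimum over $\overline B$ at an interior point $u$. The point $(u,v,\lambda_0)$ is feasible for (MD), and (4) gives $L(x_0,v)\le L(x_0,y_0)$. Hence $\nabla_yL(z_0)=0$, which contradicts (A3).

Now put $\ell=m+p+1$. We have found $\ell$ distinct points with the same $y$, at which $\nabla_x(\lambda^TK)=0$ and $\lambda^TK$ takes the same value, for some $\lambda\in\Lambda$. Allowing for the $p-1$ degrees of freedom in $\lambda$, these conditions have codimension at least

$$m(\ell-1)+n\ell+(\ell-1)-(p-1)=\ell N+1 .$$

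Lemma 1 excludes them for a generic kernel. □

By reflection, the hypotheses of the converse duality theorems of [8] also fail generically. The hypotheses (I) and (A1)–(A3) are nevertheless consistent, and the weight must stay frozen even when they hold.

EXAMPLE 1. Let $n=2$, $m=3$, $p=2$ and

$$K^i=(x_1-1)^2-\tfrac12(y_3-1)^2+(-1)^i(x_1+y_3-2)-y_i-\exp(x_2)(y_1^2+y_2^2).$$

The terms in $x_1$ are convex, and nonincreasing for $x_1\le0$. Each $K^i$ is concave in $y$, and nondecreasing in $y_3$ for $y_3\le0$. Dual feasibility forces $v_1=v_2=0$. Hence (I) holds with

$$\eta=\big(x_1^+-u_1,\ \max\{\exp(x_2-u_2)-1,\,-u_2\}\big),\qquad \xi=(v_1,v_2,v_3^+)-y .$$

Given $\lambda\in\Lambda$, let $t$ be half its second component minus half its first. At $u=(1-t,0)$, $v=(0,0,1+t)$ we have $\nabla_x(\lambda^TK)=0$. So this point is feasible for (WD) and (MD), with value $\frac12t^2e$. By weak duality, every primal feasible point has nonnegative weighted objective.

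The point $x_0=(1,0)$, $y_0=(0,0,1)$, $\lambda_0=(\frac12,\frac12)$ is feasible for all four problems with value $0$. It is therefore efficient for (WP) and (MP). There $\nabla_{yy}(\lambda_0^TK)=\operatorname{diag}(-2,-2,-1)$, and the gradients $\nabla_yK^i$ are $(-1,0,-1)$ and $(0,-1,1)$. So (A1)–(A3) hold. Yet the point is weak efficient for neither (WD) nor (MD), because $\frac12t^2e>0$ for every $\lambda\ne\lambda_0$.
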